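# Factored Filtering of Continuous-Time Systems at Any Coupling Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We study filtering for a continuous time Bayesian network of $n$ variables when the belief state is a mixture of products of marginals. Celikkaya, Shelton and Lam bounded the KL-divergence of one such method, factored uniformization, without evidence. Their explicit bound is of order $n^2$. We give bounds in terms of the total squared influence $F$ of the network and its number $k=O(F)$ of strong modes. Under positivity and mixing conditions on the individual variables, a recursive filter with $n^{O(k)}$ components has expected error $O(F+k\ln n)$ at all times, apart from an exponentially decaying initial error. This holds at every fixed coupling strength and for every schedule of point and interval evidence, including the empty one. For dense networks, polynomially many components give error $O(\ln n)$, and $O(1)$ from an exact start without evidence. Lower bounds match both error terms and the order of the exponent. For factored uniformization itself, the worst-case error is of order $n$ in general and $O(1+F)$ under weak coupling.

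## 1 Strongly Coupled Markov Systems

Our problem is to track the distribution of a finite-state Markov process with $n$ variables and rate matrix $Q$. The exact distribution has exponential size, so it is replaced by *factored* distributions, that is, products of marginals.

Celikkaya et al. (2011) start from a factored approximation $\hat p$ of the initial distribution $p$ and compute a mixture $\hat p'$ of factored distributions. Write $D$ for the KL-divergence. Up to a truncation term, their Theorem 4 is

$$D(pe^{Qt}\|\hat p')\le e^{-\gamma't}D(p\|\hat p)+\frac{\alpha\epsilon}{\gamma'}(1-e^{-\gamma't}).\tag{1}$$

Here $\gamma'$ is a single-variable mixing rate and the uniformization rate $\alpha$ is of order $n$. The projection error $\epsilon$ is estimated by $(n-1)\ln(1/\eta)$, where $\eta$ is the smallest marginal probability. They leave open the growth of $\alpha\epsilon$ with $n$, a bound for their ODE method, and the effect of interval evidence.

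Their argument extends the discrete-time analysis of Boyen and Koller (1998). Rebeschini and van Handel (2015) later proved local error bounds, uniform in time and dimension, for block filters of weakly interacting discrete-time systems. Lacker et al. (2024) obtained sharp entropy estimates for product approximations of non-exchangeable diffusions without evidence, with time-uniform versions under further assumptions. Rimella et al. (2025) justify a factored filter for dense networks over a fixed horizon. These works approximate by a single product. Section 6 shows that at strong coupling a single factored distribution can be forced to have error of order $n$, even on a dense network.

We show how many factored distributions are needed to do better, and we construct them recursively. The main result is Theorem 4. It assumes neither weak coupling nor informative evidence. Theorems 5 and 6 treat the two original algorithms, and Theorem 7 gives the lower bounds.

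Several ingredients come from elsewhere. Mixtures of products are known to approximate low-complexity Gibbs measures (Eldan and Gross, 2018; Austin, 2019), and Koehler et al. (2022) treat the few large eigenvalues of an Ising model separately. Those results concern a given static measure, whereas our distributions have no explicit density and our dynamics need not be reversible. Steering a model through finitely many modes is an idea from fluid dynamics (Foias and Prodi, 1967; Azouani et al., 2014). Quantizers with an adaptive scale come from control at finite bit rates (Brockett and Liberzon, 2000; Liberzon and Mitra, 2018). Combining an entropy derivative with concentration under a product measure is standard in mean-field theory (Jabin and Wang, 2016).

### 1.1 Parameterization

The process $X$ is a continuous time Bayesian network, or CTBN (Nodelman et al., 2002). Each variable has between $2$ and $m$ values. In state $x$, variable $i$ jumps from $x_i$ to $b$ at rate $Q_i^x(x_i,b)$. The rate matrix $Q_i^x$ depends only on the other variables $x_{-i}$.

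**Example.** *Our running example has $k$ independent groups of $d$ variables with values $\pm1$, where $d\ge32$ is a multiple of $4$ and $n=kd$. A variable with value $a$ flips at rate $\frac12(1-a\varphi(\bar x))$. Here $\bar x$ is the average of its group, and $\varphi$ clips its argument to $[-\frac12,\frac12]$.*

### 1.2 Evidence

An *evidence schedule* specifies in advance which variables are observed at which instants and over which intervals. Each bounded period contains finitely many of these instants and interval endpoints. Over an interval the whole trajectory of the variable is seen. The *observation events* are the scheduled times and the jumps of variables under observation.

Let $\pi_t$ be the distribution of $X_t$ given the evidence up to $t$. Without evidence, $\pi_t=pe^{Qt}$. Expectations of errors are over the evidence generated by the true process and any randomness in the algorithm.

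## 2 Strong Modes of a Factored Rate Matrix

We write the rates as functions of additive *fields*:

$$Q_i^x=\Phi_i(h_i(x)),\qquad h_i(x)=\sum_{j\ne i}W_{ij}(x_j).$$

The field $h_i$ takes values in a Euclidean space, and $\Phi_i$ maps that space to rate matrices. Let $|A|=\max_a\sum_{b\ne a}|A(a,b)|$. We use three conditions.

* **(A1) Normalization.** $|\Phi_i(y)|\le1$ and $|\Phi_i(y)-\Phi_i(y')|\le\|y-y'\|$ for all $y,y'$.
* **(A2) Positivity.** Each off-diagonal entry of $\Phi_i$ is either constant, possibly zero, or everywhere at least $r\in(0,1]$.
* **(A3) Mixing of each variable.** Let $\underline Q_i$ be the rate matrix whose off-diagonal entries are the infima of those of $\Phi_i$. Then
$$\kappa=\min_i\min_{a\ne b}\Big[\underline Q_i(a,b)+\underline Q_i(b,a)+\sum_{c\ne a,b}\min\{\underline Q_i(a,c),\underline Q_i(b,c)\}\Big]>0.$$

Note that $\kappa\le2$. After a choice of time unit, every CTBN has a representation satisfying (A1). Let $h_i$ list suitably scaled indicator vectors of the parents' values. Let $\Phi_i$ project onto the corresponding simplices and interpolate the rate matrices multilinearly. For this representation, (A2) and (A3) hold whenever $\gamma'>0$ and the set of allowed transitions of a variable does not depend on its parents.

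Stack the fields as $h(x)=\sum_jW_j(x_j)$ and define

$$\Sigma=\sum_j\sum_{a<b}(W_j(a)-W_j(b))(W_j(a)-W_j(b))^{\top},\qquad F=\operatorname{tr}\Sigma,\qquad L^2=\lambda_{\max}(\Sigma).$$

We call $F$ the *total squared influence* and $L$ the *coupling strength*. Let $k$ be the number of eigenvalues of $\Sigma$ greater than

$$\lambda_*=r\kappa/32,$$

and let $\Pi$ project orthogonally onto their eigenvectors, the *strong modes*. Then $k\le F/\lambda_*$. Throughout, $C$ denotes a constant depending only on $r,\kappa,m$ and an upper bound on $L$.

For a kinetic Ising model with couplings $J_{ij}$, we can take $\Sigma=4JJ^\top$. If $|J_{ij}|\le J_0/n$, then $F$, $L$ and $k$ are bounded independently of $n$, for every $J_0$. No symmetry or low rank of $J$ is needed. More generally, we call a network *dense* if $\|W_{ij}\|=O(1/n)$, with $r,\kappa,m$ fixed.

**Example.** *Take $W_{ij}(a)=a/d$ within a group and $\Phi_i(y)(a,-a)=\frac12(1-a\varphi(y+a/d))$. Then $r=\frac14$, $\kappa=\frac12$ and $\lambda_*=\frac1{256}$. Each group contributes one eigenvalue $4(d-1)^2/d^2$ and $d-1$ eigenvalues $4/d^2$. There are exactly $k$ strong modes, $L\le2$, and $F\le4k$.*

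## 3 Approximate Filters

### 3.1 Factored Flows

A *factored flow* is a factored distribution $q_t=\prod_iq_{t,i}$ that evolves as follows. While variable $i$ is observed, $q_i$ is the point mass at its value. Otherwise

$$\dot q_i=q_i\hat Q_i(t).$$

The matrices $\hat Q_i(t)$ are specified for all $i$, observed or not. They are piecewise continuous, depend only on past and present evidence, and lie in the convex hull of the range of $\Phi_i$.

The *factored ODE* is the flow with $\hat Q_i=\bar Q_i:=E_{x\sim q}Q_i^x$. Without evidence, this is the equation integrated by the factored RKF method of Celikkaya et al.

For any flow, define the predicted velocity of the field by

$$V(x)=\sum_jV_j(x_j),\qquad V_j(a)=\sum_{b\ne a}\hat Q_j(a,b)\,(W_j(b)-W_j(a)).$$

### 3.2 The Mixture Filter

A factored flow can drift away from the true process along the strong modes. We will show that a helper who sees the true state can prevent this by sending a short correction at regular times. The filter has no helper, so it runs one flow for each possible recent sequence of corrections.

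Fix a target error $B\ge F$ with $B>0$, and put

$$\Lambda=\max(1,L),\quad \tau=\Big(\frac{32}{r\kappa}+20\Lambda^2\Big)^{-1},\quad\beta=\frac{\kappa\tau}{16},\quad\rho=\frac{\sqrt\beta}{8\Lambda},\quad T=\frac{32}\kappa\ln\Big(2+\frac nB\Big).$$

Suppose first that $k\ge1$.

**Words.** Let $\mathcal Z$ be a $\rho$-net of the unit ball in the range of $\Pi$, with $|\mathcal Z|\le(3/\rho)^k$. A *scale* is a number $2^c\sqrt B$ with $c\in\{0,\dots,c_{\max}\}$. Here $c_{\max}$ is the least nonnegative integer giving a scale of at least $\Lambda\sqrt n$. A *word* is a sequence of letters $(\sigma_\nu,z_\nu)$, $\nu=0,1,\dots$, in which $\sigma_\nu$ is a scale, $z_\nu\in\mathcal Z$, and $\sigma_\nu\ge\sigma_{\nu-1}/2$.

**Components.** A word $w$, a starting time $t_0$ and an initial factored distribution define a flow $q=q^w$. The flow carries an estimate $g$ of $\Pi h(X)$. At time $t_\nu=t_0+\nu\tau$, after any evidence at that time, set

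$$g=\Pi E_qh+\sigma_\nu z_\nu.$$

Between these times let $\dot g=\Pi E_qV$. The estimate of the whole field and the rates are

$$\hat h=g+(I-\Pi)E_qh,\qquad \hat Q_i=\Phi_i(\hat h_i).$$

The rates are recomputed at each $t_\nu$, at each observation event, and otherwise every $\sqrt{B/(2n)}/\Lambda$ time units. They are held constant in between. Propagation therefore needs only exponentials of single-variable rate matrices and their time integrals.

**Banks.** A *bank* holds the components of all words, branching at each $t_\nu$, and lives for time $2T$. The first bank starts at time $0$ from $\hat p$ and is reported on $[0,2T)$. Further banks start at $T,2T,\dots$ from the uniform distribution on the currently unobserved variables. Each is reported during the second half of its life. At most two banks are alive at once. The output $\hat\pi_t$ is the equally weighted mixture of the reported bank.

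A word has at most $K=\lceil2T/\tau\rceil$ letters. Write $\sigma_\nu=2^{c_\nu}\sqrt B$. The sequence $c_\nu+\nu$ is nondecreasing with values below $c_{\max}+K$, so there are at most $2^{c_{\max}+2K}$ scale sequences of any given length. Hence a bank has at most

$$N:=2^{c_{\max}+2K}|\mathcal Z|^K\le(2+n/B)^{Ck}\tag{2}$$

components.

If $k=0$, we run a single flow from $\hat p$, with $g=0$ and no letters or restarts, and set $N=1$.

## 4 Bounds for the Mixture Filter

We first bound the error of the component that a helper would choose, and then pass to the mixture. We use three known facts.

* **Contraction** (Boyen and Koller, 1998, Theorem 3). If a stochastic matrix $M$ has mixing rate $\gamma=\min_{a,b}\sum_c\min\{M(a,c),M(b,c)\}$, then $D(vM\|qM)\le(1-\gamma)D(v\|q)$.
* **Tensorization** (Celikkaya et al., 2011, Lemma 1). For factored $q$,
$$\mathcal I(v\|q):=\sum_iE_vD(v(\cdot\mid x_{-i})\|q_i)\ge D(v\|q).$$
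* **Transportation** (Marton, 1996; Samson, 2000, Theorem 1). For factored $q$ and any $v$, some coupling of $Y\sim v$ and $Y'\sim q$ satisfies
$$E\sum_j\Pr(Y_j\ne Y_j'\mid Y)^2\le2D(v\|q).$$

### 4.1 Divergence Bound for a Single Component

For a vector-valued additive function $f(x)=\sum_jf_j(x_j)$, let

$$o_j^f(\theta)=\max_{a,b}\langle\theta,f_j(a)-f_j(b)\rangle,\qquad L_f^2=\max_{\|\theta\|=1}\sum_jo_j^f(\theta)^2,\qquad F_f=\sum_j\max_{a,b}\|f_j(a)-f_j(b)\|^2.$$

By the definition of $\Sigma$ and (A1), the pair $(L_f^2,F_f)$ is at most $(L^2,F)$ for $f=h$. It is at most $(\lambda_*,F)$ for $f=(I-\Pi)h$, and at most $(4L^2,4F)$ for $f=V$.

**Lemma 1.** *For factored $q$ and any $v$,*
$$E_v\|f-E_qf\|^2\le4L_f^2D(v\|q)+F_f.$$

*Proof.* With the coupling above, write
$$f(Y)-E_qf=E[f(Y)-f(Y')\mid Y]+E[f(Y')-E_qf\mid Y].$$
The inner product of the first term with a unit vector $\theta$ is at most $\sum_jo_j^f(\theta)\Pr(Y_j\ne Y'_j\mid Y)$. By Cauchy–Schwarz and transportation, this term has mean square at most $2L_f^2D(v\|q)$. By Jensen's inequality and independence under $q$, the second term has mean square at most $E_q\|f-E_qf\|^2\le F_f/2$. Now use $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$. □

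The next lemma charges every variable for the squared error in its rates. The charge is the same whether the variable is hidden or under interval observation. Differential inequalities are meant in integrated form, over every subinterval.

**Lemma 2.** *Let $q_t$ be a factored flow with $D(p\|q_0)<\infty$. Put $\Delta_i(x)=|Q_i^x-\hat Q_i|$ and*
$$\mathcal D(t)=E\,D(\pi_t\|q_t),\qquad\mathcal E(t)=E\sum_i\Delta_i(X_t)^2.$$
*For every evidence schedule,*
$$\dot{\mathcal D}\le-\frac\kappa2\mathcal D+\frac1r\mathcal E.$$

*Proof.* Write $D_t=D(\pi_t\|q_t)$. At a scheduled observation both distributions are conditioned on the same variables. By the chain rule, $D_t$ does not increase in expectation. It remains to treat a period in which the set of observed variables is fixed.

By (A2), $Q_i^x$ and $\hat Q_i$ allow the same transitions, so $\pi_t\ll q_t$. Strictly between observation events, both supports are constant and closed under allowed jumps of hidden variables. Thus $D_t$ is piecewise continuously differentiable there. It is also right-continuous at an event time $s$. Indeed, a state that enters the support of $q$ has $\pi_t(x)=O(t-s)$, while $q_t(x)$ is bounded below by a multiple of a power of $t-s$.

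Let $f=\pi/q$. We compute the drift of $D_t$ one variable at a time.

*Hidden variables.* Let $\Psi(y,y')=y\ln(y/y')-y+y'$. Consider an allowed jump $x\to x'$ of a hidden variable $i$. Let $\lambda,\hat\lambda,\underline\lambda$ be its rates under $Q_i^x,\hat Q_i,\underline Q_i$, and put $y=f(x)$, $y'=f(x')$. Its contribution to $\dot D_t$ is $q(x)$ times
$$\lambda y\ln(y'/y)-\hat\lambda(y'-y).$$
Split off $\underline\lambda/2$ from both rates and maximize the remainder over $y'$. The expression is at most
$$-\tfrac12\underline\lambda\Psi(y,y')+y\,\Psi(\lambda-\tfrac12\underline\lambda,\hat\lambda-\tfrac12\underline\lambda)\le-\tfrac12\underline\lambda\Psi(y,y')+y\frac{(\lambda-\hat\lambda)^2}r.$$
Here we used $\Psi(s,s')\le(s-s')^2/(2\min\{s,s'\})$, and that either $\lambda=\hat\lambda$ or $\underline\lambda\ge r$. Summed over the jumps of $i$, the positive terms give at most $E_\pi\Delta_i^2/r$.

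For small $s>0$, the matrix $I+s\underline Q_i$ has mixing rate at least $s\kappa$. Differentiating the contraction inequality at $s=0$ gives
$$\sum_{a\ne b}q_i(a)\underline Q_i(a,b)\Psi(\phi(a),\phi(b))\ge\kappa\,E_{q_i}\Big[\phi\ln\frac\phi{E_{q_i}\phi}\Big]$$
for positive $q_i$ and $\phi$. Taking limits, first in $q_i$ and then in $\phi$, allows zeros. Apply this to $\phi=f(\cdot,x_{-i})$, average over $q_{-i}$, and sum over hidden $i$. Observed variables contribute zero to $\mathcal I$. So the negative terms total at most $-\frac\kappa2\mathcal I(\pi\|q)\le-\frac\kappa2D_t$.

*Observed variables.* Consider an allowed jump of an observed variable $i$. Let its true rate be $\lambda(x)$ and its approximate rate be $\hat\lambda$, and put $\bar\lambda=E_\pi\lambda$.

While the jump does not occur, it contributes $-(\lambda-\bar\lambda)\pi$ to $\dot\pi$. It therefore contributes $-E_\pi[\lambda\ln f]+\bar\lambda D_t$ to $\dot D_t$. Given the evidence, the jump occurs at rate $\bar\lambda$. Then $\pi$ becomes $\lambda\pi/\bar\lambda$, and coordinate $i$ is relabeled in both distributions. The new divergence is
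$$D^+=E_\pi[(\lambda/\bar\lambda)\ln(f\lambda/\bar\lambda)].$$
Adding $\bar\lambda(D^+-D_t)$, the total drift from this jump is
$$E_\pi\Big[\lambda\ln\frac\lambda{\bar\lambda}\Big]\le\frac{\operatorname{Var}_\pi\lambda}{\bar\lambda}\le\frac{E_\pi(\lambda-\hat\lambda)^2}r.$$
The sum over the jumps of $i$ is again at most $E_\pi\Delta_i^2/r$.

Finally, $\bar\lambda D^+\le C(1+D_t)$, so the jump compensators are locally finite. Therefore
$$D_t+\int^t\Big(\frac\kappa2D_s-\frac1rE_{\pi_s}\sum_i\Delta_i^2\Big)ds$$
is a local supermartingale. It is bounded below on bounded periods because $\Delta_i\le2$. Fatou's lemma gives the claim. □

Now fix a bank, with $k\ge1$. The true trajectory determines a *true word* $w^*$, letter by letter. Let $q$ be the component of the letters chosen so far, and put

$$\xi_\nu=\Pi\,(h(X_{t_\nu})-E_qh).$$

Choose the smallest scale $\sigma_\nu\ge\max\{\|\xi_\nu\|,\sigma_{\nu-1}/2\}$, with $\sigma_{-1}=0$. Such a scale exists because $\|\xi_\nu\|\le L\sqrt n$. Then choose $z_\nu\in\mathcal Z$, by a fixed rule, with $\|\xi_\nu-\sigma_\nu z_\nu\|\le\rho\sigma_\nu$.

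Let $\pi_t^*$ be the distribution of $X_t$ given both the evidence and the letters of $w^*$ up to time $t$.

**Lemma 3.** *If the bank starts with expected divergence $D_0$, then*
$$E\,D(\pi_t^*\|q_t^{w^*})\le3e^{-\kappa(t-t_0)/32}D_0+CB.$$

*Proof.* Assume $D_0<\infty$ and write $q=q^{w^*}$. Let $\mathcal D(t)$ be the left side. Let $D_\nu$ be its value at $t_\nu$ after the evidence but before letter $\nu$. Put
$$u=\Pi h(X)-g,\qquad U=E\|u\|^2,\qquad S_\nu=\rho^2E\sigma_\nu^2.$$

*Between letters.* The letters are functions of the past trajectory. By the Markov property, $\pi^*$ evolves as an exact filter until the next letter, so Lemma 2 applies.

We have the orthogonal decomposition
$$h(X)-\hat h=u+(I-\Pi)(h(X)-E_qh).$$
Between recomputations of the rates, each of the two orthogonal parts of $\hat h$ moves at speed at most $L\sqrt n$. So the field used in the rates is within $\sqrt B$ of $\hat h$. By (A1) and Lemma 1,
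$$\mathcal E\le2(U+4\lambda_*\mathcal D+F)+2B\le2U+\frac{r\kappa}4\mathcal D+4B.\tag{3}$$
Lemma 2 now gives
$$\dot{\mathcal D}\le-\frac\kappa4\mathcal D+\frac{2U+4B}r.\tag{4}$$

Conditioning on evidence does not change $u$. Dynkin's formula gives
$$\dot U\le2E\Big\langle u,\sum_j\sum_{b\ne X_j}(Q_j^X-\hat Q_j)(X_j,b)\,(W_j(b)-W_j(X_j))\Big\rangle+2E\langle u,V(X)-E_qV\rangle+F,$$
where $F$ bounds the contribution of the squared jumps.

The first term is at most $2E\sum_j\Delta_j\,o_j^h(u)\le\Lambda^2U+\mathcal E$. For the second, $V$ and $q$ are determined by the evidence and the letters, so Lemma 1 applies conditionally. It bounds the term by
$$16\Lambda^2U+\frac{16L^2\mathcal D+4F}{16\Lambda^2}.$$
With (3), we obtain
$$\dot U\le19\Lambda^2U+2\mathcal D+6B.\tag{5}$$

On $[t_\nu,t_{\nu+1}]$ define
$$G(t)=\mathcal D(t)+\frac\kappa{16}\,\frac{t_{\nu+1}-t}\tau\,U(t).$$
By (4), (5) and the choice of $\tau$,
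$$\dot G\le-\frac\kappa8\mathcal D+\Big[\frac2r+\frac\kappa{16}\Big(19\Lambda^2-\frac1\tau\Big)\Big]U+CB=-\frac\kappa8\mathcal D-\frac{\kappa\Lambda^2}{16}U+CB\le-\frac\kappa8G+CB.\tag{6}$$

*At a letter.* The new letter makes $U(t_\nu)\le S_\nu$. It conditions $\pi^*$ and leaves $q$ unchanged. Thus $\mathcal D$ increases by a conditional mutual information, which is at most the entropy of the letter.

Comparing the law of $c_\nu$ with the probabilities $2^{-c-1}$ bounds this entropy by
$$k\ln(3/\rho)+(1+Ec_\nu)\ln2.$$
Since $B\ge k\lambda_*\ge\lambda_*$,
$$c_\nu\ln2=\tfrac12\ln(\rho^2\sigma_\nu^2)-\tfrac12\ln(\rho^2B)\le\tfrac12\rho^2\sigma_\nu^2+C.$$
The entropy is therefore at most $S_\nu/2+CB$. As $\kappa/16\le1/2$,
$$G(t_\nu)\le D_\nu+S_\nu+CB.\tag{7}$$

*The recursion.* From (6), (7) and $e^{-\kappa\tau/8}\le1-\beta$,
$$D_{\nu+1}\le(1-\beta)D_\nu+S_\nu+CB.$$
Also $\sigma_\nu\le\max\{\sqrt B,\sigma_{\nu-1}/2,2\|\xi_\nu\|\}$, and Lemma 1 gives $E\|\xi_\nu\|^2\le4L^2D_\nu+F$. By the choice of $\rho$,
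$$S_\nu\le\tfrac14S_{\nu-1}+\tfrac\beta4D_\nu+5B.$$
Combining the last two displays,
$$D_{\nu+1}+S_\nu\le(1-\beta/2)(D_\nu+S_{\nu-1})+CB.$$
Hence $D_\nu+S_{\nu-1}\le e^{-\kappa\nu\tau/32}D_0+CB$.

For $t\in[t_\nu,t_{\nu+1})$, (6) and (7) give
$$\mathcal D(t)\le D_\nu+S_\nu+CB\le2(D_\nu+S_{\nu-1})+CB.$$
The claim follows because $2e^{\kappa\tau/32}\le3$. □

### 4.2 Bound on the Mixture

**Theorem 4.** *Assume (A1)–(A3), and let $B\ge F$ with $B>0$. Let $p$ be any distribution and $\hat p$ any factored distribution. The mixture filter reports at most $N\le(2+n/B)^{Ck}$ factored components. For every evidence schedule and every $t\ge0$,*

$$E\,D(\pi_t\|\hat\pi_t)\le3e^{-\kappa t/32}D(p\|\hat p)+CB+\ln N.\tag{8}$$

*Without evidence, the same components can be weighted, using $N$ simulated trajectories started from $\hat p$, so that*

$$E\,D(pe^{Qt}\|\hat\pi_t)\le3e^{-\kappa t/32}D(p\|\hat p)+CB+\min\{D(p\|\hat p),\ln N\}.\tag{9}$$

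*Proof.* If $k=0$, then $U=0$, and (4) gives both claims. Let $k\ge1$.

For the first bank, $D_0\le D(p\|\hat p)$. A later bank has $D_0\le n\ln m$ and is reported only when its age is at least $T$. Since $e^{-\kappa T/32}n\le B$, Lemma 3 gives in both cases
$$E\,D(\pi_t^*\|q_t^{w^*})\le3e^{-\kappa t/32}D(p\|\hat p)+CB.$$

Let $\mu$ be the distribution of the current true word given the evidence. Let $\pi_t^{*,w}$ be the value of $\pi_t^*$ when that word is $w$, so that $\pi_t=\sum_w\mu_w\pi_t^{*,w}$. For any weights $\omega$, the log-sum inequality gives
$$D\Big(\pi_t\Big\|\sum_w\omega_wq_t^w\Big)\le D(\mu\|\omega)+\sum_w\mu_wD(\pi_t^{*,w}\|q_t^w).$$
For equal weights, $D(\mu\|\omega)\le\ln N$. This proves (8).

Without evidence, simulate $N$ independent trajectories of the CTBN from $\hat p$. Compute the word of each by the rule that defines $w^*$. Let $n_w$ be the number that produce $w$, and use the add-one weights $\omega_w\propto1+n_w$. The normalizer is at most $2N$, so $D(\mu\|\omega)\le\ln(2N)$.

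Let $\hat\mu$ be the law of a simulated word. The count $n_w$ is binomial, so
$$E\frac1{1+n_w}\le\frac1{(N+1)\hat\mu_w}.$$
By Jensen's inequality, $E\ln(1/\omega_w)\le\ln(2/\hat\mu_w)$. The laws $\mu$ and $\hat\mu$ are the images of $p$ and $\hat p$ under the same Markov kernel. Thus
$$E\,D(\mu\|\omega)\le\ln2+D(\mu\|\hat\mu)\le\ln2+D(p\|\hat p).$$
Since $\ln2\le CB$, this proves (9). □

For $k\ge1$, the choice $B=F$ makes the persistent error in (8) of order $F+k\ln(2+n/k)$. For a dense network this is $O(\ln n)$, with polynomially many components. Without evidence and with $p=\hat p$, (9) gives $O(1)$.

Like (1), the theorem concerns the joint distribution. By the chain rule, the expected error in predicting $X_i$ from $X_1,\dots,X_{i-1}$, averaged over $i$, is at most $1/n$ times the bound. Inequality (8) does not assert that the weights, or the unconditional marginals, are accurate. The equal weights may be replaced by any weights of at least $\varepsilon/N$, such as smoothed likelihood weights, at an extra cost of $\ln(1/\varepsilon)$.

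**Example.** *With $d^{O(k)}$ components, the persistent error is $O(k\ln d)$ under any evidence schedule. It is $O(k)$ from an exact factored start without evidence.*

## 5 Bounds for the Original Methods

Under weak coupling, the methods of Celikkaya et al. need no correction. For $\hat Q_i=\bar Q_i$, condition (A1) and Jensen's inequality give $\sum_i\Delta_i(x)^2\le E_{x'\sim q}\|h(x)-h(x')\|^2$. By Lemma 1, for any $v$,

$$E_v\sum_i\Delta_i^2\le4L^2D(v\|q)+\tfrac32F.\tag{10}$$

### 5.1 ODE

**Theorem 5.** *Assume (A1)–(A3) and $L^2\le r\kappa/16$. For every evidence schedule, the factored ODE started from $\hat p$ satisfies*
$$E\,D(\pi_t\|q_t)\le e^{-\kappa t/4}D(p\|\hat p)+\frac{6F}{r\kappa}.$$

*Proof.* Lemma 2 and (10) give $\dot{\mathcal D}\le-\frac\kappa4\mathcal D+\frac{3F}{2r}$. □

### 5.2 Uniformization

Let $\alpha_i\le1$ be the largest exit rate of variable $i$, let $\alpha=\sum_i\alpha_i$, and let $M=I+Q/\alpha$. Let $\gamma_i$ be the least mixing rate of the matrices $I+Q_i^x/\alpha_i$, and put $\gamma'=\min_i\alpha_i\gamma_i$.

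Multiplication by $M$ followed by projection onto marginals is written $M_\perp$. Thus $(qM_\perp)_i=q_i+q_i\bar Q_i/\alpha$. Factored uniformization returns

$$\hat p'=\frac1{1-R_l}\sum_{\nu=0}^le^{-\alpha t}\frac{(\alpha t)^\nu}{\nu!}\,\hat pM_\perp^\nu,$$

where $R_l$ is the omitted Poisson mass. Let $\eta>0$ bound all marginal probabilities of these iterates from below, and let $\delta=\max_x\ln(1/\hat p'(x))$. The projection error $\epsilon$ in (1) is the supremum, over the steps, of
$$\epsilon_\nu=D(vM\|qM_\perp)-D(vM\|qM),\qquad v=pM^\nu,\quad q=\hat pM_\perp^\nu.$$

**Theorem 6.** *Assume (A1) and $\gamma'>0$. At any coupling strength,*
$$\alpha\epsilon\le n/\eta+1/\eta^2.$$
*If also $L\le\gamma'\eta/4$, then*
$$D(pe^{Qt}\|\hat p')\le e^{-\gamma't/4}D(p\|\hat p)+\frac{8F+12\gamma'}{(\gamma'\eta)^2}+R_l\delta.$$

*Proof.* Fix a step and put $\tilde q=qM_\perp$. Define
$$y_i=\frac{\tilde q_i(x_i)}{q_i(x_i)}-1,\qquad\zeta_i(x)=\frac{(q_i(Q_i^x-\bar Q_i))(x_i)}{q_i(x_i)},\qquad Z=\sum_i\zeta_i.$$
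Then $qM/q=1+\sum_iy_i+Z/\alpha$ and $\tilde q/q=\prod_i(1+y_i)$. We use $\frac y{1+y}\le\ln(1+y)\le y$ and $|\tilde q_i(a)-q_i(a)|\le\alpha_i/\alpha$ to get
$$\ln\frac{qM}{\tilde q}\le\frac Z\alpha+\sum_i\frac{y_i^2}{1+y_i}\le\frac Z\alpha+\sum_i\frac{\alpha_i^2}{\alpha^2\eta^2}.$$
Averaging over $vM$,
$$\alpha\epsilon_\nu\le E_{vM}Z+\eta^{-2}.\tag{11}$$
Since $|\zeta_i|\le\min(1,\Delta_i)/\eta$, the first claim follows.

For the second claim, we estimate $E_{vM}Z$ more carefully. For fixed $x_{-i}$, the function $\zeta_i$ has mean zero under $q_i$, and $\Delta_i$ is constant. Pinsker's inequality gives
$$E_vZ\le\sum_iE_v\Big[\frac{\Delta_i}\eta\sqrt{2D(v(\cdot\mid x_{-i})\|q_i)}\Big]\le\frac{\gamma'}2\mathcal I(v\|q)+\frac{E_v\sum_i\Delta_i^2}{\gamma'\eta^2}.$$

Let $F_j=\max_{a,b}\|W_j(a)-W_j(b)\|^2$. A step of $M$ changes at most one variable, and changes variable $j$ with probability at most $\alpha_j/\alpha$. Such a change moves $\zeta_j$ by at most $2/\eta$. By (A1) and Cauchy–Schwarz, it moves the sum of the other $\zeta_i$ by at most $\sqrt{nF_j}/\eta$. Using Jensen's inequality, $\alpha\ge n\gamma'$ and $\eta\le\frac12$,
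$$E_{vM}Z-E_vZ\le\frac{2+\sqrt{nF/\alpha}}\eta\le\frac{5+F/\gamma'}{4\eta^2}.$$
With (10), (11) and the condition on $L$,
$$\alpha\epsilon_\nu\le\frac{\gamma'}2\mathcal I(v\|q)+\frac{\gamma'}4D(v\|q)+\frac{2F+3\gamma'}{\gamma'\eta^2}.$$

The matrix $M$ updates variable $i$ by $I+Q_i^x/\alpha_i$ with probability $\alpha_i/\alpha$. As in Theorem 3 of Celikkaya et al., convexity and contraction for each fixed $x_{-i}$ give
$$D(vM\|qM)\le D(v\|q)-\frac{\gamma'}\alpha\mathcal I(v\|q).$$
Adding $\epsilon_\nu$ and applying tensorization,
$$D(vM\|\tilde q)\le\Big(1-\frac{\gamma'}{4\alpha}\Big)D(v\|q)+\frac{2F+3\gamma'}{\alpha\gamma'\eta^2}.$$
So the divergence after $\nu$ steps is at most
$$\Big(1-\frac{\gamma'}{4\alpha}\Big)^\nu D(p\|\hat p)+\frac{8F+12\gamma'}{(\gamma'\eta)^2}.$$
By convexity, $D(pe^{Qt}\|\hat p')$ is at most the Poisson-weighted sum of these bounds over $\nu\le l$, plus $R_l\delta$. The Poisson mean of $(1-\gamma'/(4\alpha))^\nu$ is $e^{-\gamma't/4}$. □

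## 6 Lower Bounds

Each of the three costs in Theorem 4 is necessary: the number of components, the logarithmic term, and the term $F$.

**Theorem 7.**

*(a) Start the running example from the uniform distribution $p$. For all large $t$, every mixture $\hat\pi$ of $N$ factored distributions satisfies*
$$D(pe^{Qt}\|\hat\pi)\ge\frac{nN^{-2/k}}{1100}-k.$$

*(b) In the running example, let $\hat p$ be uniform and fix $t$. Let $\hat\pi$ be any distribution, possibly random, chosen without knowledge of $p$. There is a factored $p$ with $D(p\|\hat p)\le n$ and*
$$E\,D(pe^{Qt}\|\hat\pi)\ge\frac k2\ln\frac d{18(1+3t)}.$$

*(c) Let $n$ be even and $0<F\le n/512$. There is a network with total squared influence $F$, $r=\frac14$, $\kappa=\frac12$ and $k=0$ with the following property. For uniform $p$ and $t\ge1$, every mixture $\hat\pi$ of $N$ factored distributions satisfies*
$$D(pe^{Qt}\|\hat\pi)\ge F/144-\ln N.$$

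*Proof.* (a) A group average $s$ is a birth–death chain with steps $2/d$. Its up and down rates are
$$\lambda^\pm(s)=\tfrac d4(1\mp s)(1\pm\varphi(s)).$$
They are equal on $[-\frac12,\frac12]$, and $\lambda^+\le\lambda^-$ for $s\ge0$. Let $\mu$ be the stationary law, which is symmetric. By detailed balance, $\mu(s)\lambda^-(s)$ is constant on $[0,\frac12]$ and nonincreasing beyond.

We have $\lambda^-\le\lambda^-(0)=d/4$ on $[0,\frac12]$, so $\mu(0)\le2/d$. We also have $\lambda^-\ge3d/16$ on $[0,1]$, so $\mu(s)\le\frac43\mu(0)$. Hence, for large $t$, every value of a group average has probability at most $3/d$.

Put $\varepsilon=N^{-1/k}/(6e)$. If $\varepsilon<1/d$, the asserted bound is negative, so assume $\varepsilon\ge1/d$. For every real $y$,
$$E\,e^{-(s-y)^2/\varepsilon^2}\le\frac3d\Big(1+\frac d2\sqrt\pi\,\varepsilon\Big)\le6\varepsilon.$$
Let $\bar x\in\mathbb R^k$ list the group averages. Let $y_w$ be its mean under component $w$, and set $\psi=\min_w\|\bar x-y_w\|^2$. The groups are independent under $pe^{Qt}$, so
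$$E\,e^{-\psi/\varepsilon^2}\le N(6\varepsilon)^k=e^{-k}.$$
By Jensen's inequality, $E\psi\ge k\varepsilon^2$.

Under component $w$, the coordinates of $\bar x-y_w$ are independent. By Hoeffding's lemma they are sub-Gaussian with variance parameter $1/d$. Therefore $E_{\hat\pi}e^{d\psi/4}\le2^{k/2}$. The variational formula for the divergence gives
$$D(pe^{Qt}\|\hat\pi)\ge\frac d4k\varepsilon^2-\frac k2\ln2.$$
This proves (a), since $144e^2<1100$.

(b) Draw $y$ uniformly from $[-\frac12,\frac12]^k$. Let $p^y$ be the factored distribution in which every variable has the mean that $y$ assigns to its group. Then $D(p^y\|\hat p)\le n\ln2$.

A group average $s$ has drift $\varphi(s)-s$, which never points away from its coordinate of $y$. Its initial variance is at most $1/d$, and its squared jumps accumulate at rate at most $3/d$. So each coordinate of $\bar x_t-y$ has mean square at most $(1+3t)/d$.

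The average of $D(p^ye^{Qt}\|\hat\pi)$ over $y$ is at least the mutual information of $y$ and $X_t$. The differential entropy of $y$ is zero. By the Gaussian entropy bound, its conditional entropy given $X_t$ is at most $\frac k2\ln(2\pi e(1+3t)/d)$. Since $2\pi e<18$, some $y$ satisfies (b).

(c) Take $n/2$ independent pairs $(X_1,X_2)$ with values $\pm1$. The first variable flips at rate $\frac12$ and the second at rate $\frac12(1-JX_1X_2)$, where $J=\sqrt{2F/n}\le\frac1{16}$. Use $W_{21}(a)=Ja/2$, and let $\Phi_2$ clip its field to $[-\frac14,\frac14]$. The nonzero eigenvalues of $\Sigma$ all equal $J^2\le\lambda_*$, and the parameters are as stated.

Both variables have mean zero, and $E[X_1X_2]=\frac J2(1-e^{-2t})\ge J/3$. Suppose a factored distribution is at total variation distance $\varepsilon$ from the law of the pair. Its means have size at most $2\varepsilon$, and hence so does their product. It follows that $J/3\le4\varepsilon$.

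The affinity $\sum_x\sqrt{v(x)q(x)}$ of these two pair distributions is thus at most $\sqrt{1-\varepsilon^2}\le e^{-J^2/288}$. Affinities multiply over the pairs. So $pe^{Qt}$ has affinity at most $e^{-F/288}$ with every factored distribution, and at most $\sqrt N\,e^{-F/288}$ with $\hat\pi$. By Jensen's inequality, the divergence is at least $-2$ times the logarithm of the affinity. □

**Example.** *By (9) and part (a), keeping the error below $B$ at all times from the uniform start takes $(n/B)^{\Theta(k)}$ components, for $Ck\le B\le n/C$.*

*At $t=64\ln d$ with $B=F$, the first two terms of (8) are $O(k)$ for the distributions in part (b). The lower bound there is $(\frac12-o(1))k\ln d$ as $d\to\infty$. So the last term of (8) has the right order, whatever the form of the output.*

*Finally, take $k=1$ and $p=\hat p$ uniform. By symmetry, every iterate of factored uniformization is uniform, so $\eta=\frac12$. Here $\alpha_i=\frac34$ and the two flip rates of a variable sum to a number in $[1-1/d,1]$, so $\gamma'\ge\frac12$. Part (a) gives error at least $n/1100-1$ for large $t$. Letting $l\to\infty$ in (1) and using Theorem 6 gives $\alpha\epsilon=\Theta(n)$. On this same network, (9) gives bounded error.*

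## 7 Conclusion

The number of strong modes determines how large a mixture of factored distributions must be. At any fixed coupling strength and under any evidence schedule, $n^{O(k)}$ components give a time-uniform error of $O(F+k\ln n)$ after a transient. In the worst case, neither error term nor the order of the exponent can be improved. Factored uniformization has worst-case error of order $n$, which falls to $O(1+F)$ under weak coupling. Under weak coupling the factored ODE has error $O(F)$, including with interval evidence.

The constant in the exponent is large, and we have not tested the mixture filter experimentally. For sparse, strongly coupled networks, $F$ is of order $n$, and Theorem 4 then gives only a linear bound. Transitions that a parent can switch off entirely fall outside (A2), and among our upper bounds only Theorem 6 covers them.
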